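\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Uniform Approximation of Dense Sum-Product Layers using $n^{3/2}$ Max-Sum Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dense neural network layer with $n$ inputs and $n$ outputs uses $n^2$ multiply-accumulate operations. A signed max-sum network has no multipliers and cannot even add two signals. Chang, Hamad and Chugg showed that such networks have bounded slopes, and suggested that no universal max-like network is substantially simpler than a log-number system (LNS) implementation. We show that, if the output is read with a fixed gain, every normalized dense layer can be approximated uniformly, to inverse-polynomial error, with $O(n^{3/2}\log^2 n)$ max-sum operations. The exponent is optimal: for a random matrix, every layered network needs $\Omega(n^{3/2})$ weights, even if it may also use sum-product ReLU nodes with arbitrary real weights. More generally, we determine the optimal size for every gain $K\ge1$, to within a factor $O(\log^2 n)$. It is $n^2\log n/\log(nK)+n^{3/2}$. The saving in operations is paid for in word length. If a small set of inputs may be ignored, the size drops to $O(n\log^2 n)$.
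\end{abstract}

\section{Introduction}

Much of the cost of a deep neural network lies in its dense layers, where each weight requires one multiply-accumulate (MAC) operation. One way to lower this cost is to change the node operation. The morphological perceptron uses a maximum of sums \cite{ritter,charisopoulos}, and its signed version may also negate each term \cite{sussner}. The logarithmic number system (LNS) avoids multipliers too. It reproduces sum-product processing exactly, at the price of sign tracking and nonlinear correction terms \cite{miyashita,sanyal}.

Chang, Hamad and Chugg \cite{chang} compared these options. They proved that max-sum, signed max-sum and $\max^*$-sum networks have slopes of magnitude at most one, and so are not universal. They concluded that a universal max-like network is unlikely to be substantially less complex than an LNS network.

For signed max-sum networks, the slope obstruction is removed by one fixed gain, which amounts to moving the binary point. Every Lipschitz function is then approximated by a maximum of pyramids \cite{luo}; see also \cite{zhang}. However, these constructions are exponential in the dimension. The same holds for the discretized representation of a linear filter as a supremum of erosions \cite{maragos}. Compact morphological architectures are known, but they restore some multiplications and additions of signals \cite{fotopoulos}. The question behind \cite{chang} is therefore quantitative: how many max-sum operations are needed to do the work of a sum-product network?

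\begin{table}[t]
\centering
\caption{Size for a dense $n\times n$ layer, ignoring powers of $\log n$}
\label{tab:results}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|c}
Network & Guarantee & Size\\ \hline
direct MAC or LNS & exact & $n^2$\\
signed max-sum, gain $1$ & uniform & $n^2$\\
signed max-sum, gain $K$ & uniform & $\frac{n^2}{\log(nK)}+n^{3/2}$\\
signed max-sum, any gain & uniform & $n^{3/2}$\\
best ReLU network & uniform & $n^{3/2}$\\
signed max-sum, any gain & most inputs & $n$
\end{tabular}
\end{table}

We answer this question for dense layers, up to logarithmic factors and for every gain. Table~\ref{tab:results} lists the results. The main one is that a signed max-sum network needs polynomially \emph{fewer} operations than the layer has weights, although it must be accurate at every real input. To our knowledge, no such bound was known for uniform approximation even by ReLU networks.

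The construction stores many numbers in the digits of one weight. This is the bit extraction technique \cite{bmm,yarotsky}, combined with Kronecker substitution. Its closest use that we know of is by Vardi, Yehudai and Shamir \cite{vardi}. They store a whole layer in one ReLU neuron, use a number of parameters quadratic in the width, and obtain accuracy on most inputs. A continuous network must misread digits near the quantization thresholds. The usual repair is a median of several copies with different thresholds \cite{lu,siegel}. It takes at least order $n$ copies in dimension $n$, which would cancel our saving. We replace this repetition by an error correcting code over the reals, with a decoder that is itself a small signed max-sum network. The decoder adapts those of \cite{gallager,sipser}, and encoding a matrix to protect a product goes back to \cite{huang}.

Section II fixes the model and Section III states the results. Section IV concludes. The proofs are in the appendices.

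\section{Background}

As in \cite{chang}, networks are layered. The inputs form layer $0$, each node reads only the preceding layer, and the last layer is the output. Write $\vee$ for $\max$ and $\wedge$ for $\min$. A \emph{signed max-sum} node computes
\begin{equation}
g(x)=b\vee\bigvee_{i\in I}a_i(w_i+x_i),\qquad a_i\in\{-1,1\},
\end{equation}
where the bias $b$ may be absent but at least one term is present. On a bounded domain, these are the fully connected networks of \cite{chang} with the unused terms made very negative. The \emph{size} of a network is its total number of terms. Terms that merely carry a signal to the next layer are counted.

Constants, copying, negation, adding a constant, $\vee$ and $\wedge$ each take $O(1)$ nodes and layers. Our constructions use only these operations. They have at most two terms per node, so their size is $O(\text{width}\times\text{depth})$.

A network $N$ \emph{$\eps$-approximates $f$ with gain $K$} if
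\begin{equation}\label{eq:approx}
\|KN(x)-f(x)\|_\infty\le\eps
\end{equation}
for all $x\in[-1,1]^n$. For a matrix $A$, let $\|A\|$ be the largest $\ell_1$ norm of a row. Let $S(A,\eps,K)$ be the least size of a signed max-sum network that $\eps$-approximates $x\mapsto Ax$ with some gain in $[1,K]$. Logarithms are to base $2$. Throughout, $n\ge2$, $0<\eps\le1/2$ and
\[
\beta=\log(n/\eps).
\]

The first lemma follows at once by induction on the layers. Its first part is the multivariate form of the slope bound in \cite{chang}.

\begin{lemma}\label{lem:scale}
Every node of a signed max-sum network $N$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Multiplying all weights and biases by $\lambda>0$ gives a network that computes $\lambda N(x/\lambda)$.
\end{lemma}

We call the latter network \emph{$N$ scaled by $\lambda$}. By scaling, a gain placed between two networks can be moved to the final output at no cost.

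No node can add two signals. Nevertheless, a narrow network approximates their mean with an error that is exponentially small in its depth.

\begin{lemma}\label{lem:mean}
For integers $h,s\ge1$, a signed max-sum network of width $O(2^h)$ and depth $O(hs)$ computes the mean of $2^h$ numbers in $[-1,1]$ to within $h2^{-s}$. Its output lies in $[-1,1]$.
\end{lemma}

\section{Approximation of Dense Layers}

\subsection{Networks with Unit Gain}

We begin with the model of \cite{chang} itself, in which there is no gain. By Lemma~\ref{lem:scale}, only matrices with $\|A\|\le1$ can be approximated arbitrarily well. All of them can be approximated efficiently.

\begin{theorem}\label{thm:unit}
If $A\in\R^{n\times n}$ and $\|A\|\le1$, then $S(A,\eps,1)=O(n^2\beta^2)$.
\end{theorem}

\subsection{Networks with Output Gain}

Gain does more than enlarge the set of attainable slopes. It also reduces the size needed for maps that already satisfy the slope bound.

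\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times n}$, $\|A\|\le1$ and $1\le t\le\sqrt n$. There is a signed max-sum network of width $O(n^2/t^2)$, depth $O(t\beta\log n)$ and size
\[
O\!\left(\frac{n^2}{t}\,\beta\log n\right)
\]
that $\eps$-approximates $x\mapsto Ax$. Its gain $K$ is a power of two with $\log K=O(t\beta)$.
\end{theorem}

For $t=\sqrt n$, the width is $O(n)$ and the size is $O(n^{3/2}\beta\log n)$.

The network is built from narrow subnetworks that we call workers. A worker quantizes $t$ inputs and evaluates $t$ linear forms in them within a single accumulator. It thus does $t^2$ MACs with $O(t\beta)$ operations, but it fails when an input is near one of its thresholds. Each group of $t$ inputs is served by $2n/t$ workers with staggered thresholds, so at most $t$ of them fail at any point. A code of rate $1/2$ corrects these failures as long as $t$ is a small fraction of $n/t$. This is the source of the limit $t\le\sqrt n$.

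Both theorems can be applied layer by layer.

\begin{corollary}\label{cor:deep}
Let $f$ be a sum-product ReLU network with weight matrices $A_1,\dots,A_D$, each having at most $n$ rows and $n$ columns. Put $G=1\vee\prod_l\|A_l\|$ and $\gamma=\log(nDG/\eps)$. Then $f$ is $\eps$-approximated by a signed max-sum network of size $O(Dn^2\gamma^2)$ with gain $G$. It is also $\eps$-approximated, with a larger gain, by one of size $O(Dn^{3/2}\gamma\log n)$.
\end{corollary}

\subsection{Optimality}

The lower bound covers a larger class. In a \emph{max-affine} network, each node is a maximum of affine functions of the preceding layer. Its size is the number of coefficients present, including constants. This class contains sum-product ReLU networks, and hence the functions computed by their exact LNS implementations. It also contains signed max-sum networks with any gain, at no more than twice the size.

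\begin{theorem}\label{thm:lower}
Fix $a\ge4$ and let $\eps=n^{-a}$. Let $A\in\R^{n\times n}$ have independent entries, uniform on $[-1/n,1/n]$. There are constants $c,C>0$ such that the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] Every max-affine network that $\eps$-approximates $x\mapsto Ax$ has size at least $cn^{3/2}$, whatever its depth and its real weights.
\item[(ii)] For every $K\ge1$,
\[
c\,F(n,K)\le S(A,\eps,K)\le C\,F(n,K)\log^2 n,
\]
where
\[
F(n,K)=\frac{n^2\log n}{\log(nK)}+n^{3/2}.
\]
\end{enumerate}
\end{theorem}

Thus, when weights and gain are unrestricted, multipliers and adders reduce the size needed for a typical dense layer by a factor of at most $O(\log^2 n)$.

\subsection{Approximation on Most Inputs}

The exponent $3/2$ belongs to uniform approximation. It changes when a small set of inputs may be ignored.

\begin{theorem}\label{thm:most}
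Let $A\in\R^{n\times n}$, $\|A\|\le1$ and $0<\delta<1$. There are a gain $K$ and a signed max-sum network of size
\[
O\!\left(n\log n\,\log\frac{n}{\eps\delta}\right)
\]
that satisfy \eqref{eq:approx} for $f(x)=Ax$ on all but a fraction $\delta$ of the cube.
\end{theorem}

Take $\eps$ and $\delta$ inverse polynomial in $n$. Theorems~\ref{thm:lower} and~\ref{thm:most} then separate the two notions of approximation by a factor of nearly $\sqrt n$, already for linear maps.

\subsection{Discussion}

The status of the suggestion in \cite{chang} depends on how complexity is counted. In node operations, signed max-sum networks with a gain are universal and substantially smaller than the direct LNS implementation of a dense network. In bit operations there is no such saving. The weights in Theorem~\ref{thm:main} have $O(t\beta)$ bits, so size times word length remains $n^2$ up to logarithmic factors. This is also the number of bits needed to describe the layer. An LNS network with equally long words could use our construction as well. By either count, the two node types have the same optimal cost for dense layers, up to logarithmic factors.

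Two limits of the results should be noted. The proof of Theorem~\ref{thm:lower}(i) uses the layered structure, and we do not know whether the bound holds when long skip connections have unit cost. Also, our networks are compiled from given weights, and we make no claim about training them.

\section{Conclusion}

Comparisons, sign changes and additions of constants reproduce a dense sum-product layer with polylogarithmic overhead. With an output gain they do so in fewer operations than the layer has weights. Up to logarithmic factors, the optimal size falls in inverse proportion to the logarithm of the gain until it reaches $n^{3/2}$. No layered max-affine network goes lower.

\appendices

\section{Proofs of Lemma \ref{lem:mean} and Theorem \ref{thm:unit}}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Given $u_0,v_0\in[-1,1]$, put
\begin{align*}
u_k&=(u_{k-1}\vee v_{k-1})-2^{-k},\\
v_k&=(u_{k-1}\wedge v_{k-1})+2^{-k}.
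\end{align*}
The sum $u_k+v_k$ does not depend on $k$, and
\[
u_k-v_k=|u_{k-1}-v_{k-1}|-2^{1-k}.
\]
By induction, $|u_k-v_k|\le2^{1-k}$. Hence $u_s$ is within $2^{-s}$ of $(u_0+v_0)/2$. Clipping it to $[-1,1]$ does not increase the error. For $2^h$ numbers, use a binary tree of these networks. The exact mean is $1$-Lipschitz, so each level adds at most $2^{-s}$ to the error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unit}]
Fix a row $j$, and round each $|A_{ji}|$ down to a multiple of $2^{-s}$. This changes $(Ax)_j$ by at most $n2^{-s}$. The rounded form is a convex combination of $n+1$ signals, namely the signed inputs and the constant $0$. Its weights are multiples of $2^{-s}$. If one weight equals $1$, copy that signal.

Otherwise, process $k=s,s-1,\dots,1$ in turn. Let $L_k$ be the list of the results of step $k+1$, if any, together with the signals whose weight has a $1$ in binary position $k$. Each member of $L_k$ carries weight $2^{-k}$. The total weight is $1$, and the weight not yet used is a multiple of $2^{1-k}$. So $|L_k|$ is even. Pair the members of $L_k$ and average each pair by Lemma~\ref{lem:mean}.

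By induction, $|L_k|\le2(n+1)$. The last step leaves one result, which is within $s2^{-s}$ of the convex combination. Choose $s=O(\beta)$ with $(n+s)2^{-s}\le\eps$. All rows together have width $O(n^2)$ and depth $O(s^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We need two lemmas on digits and one on codes. An \emph{$\ell$-digit word} is a number $\sum_{i=1}^{\ell}\sigma_i2^{-i}$ with \emph{digits} $\sigma_i\in\{-1,1\}$. These words are exactly the odd multiples of $2^{-\ell}$ in $(-1,1)$. The \emph{concatenation} of $\ell$-digit words $p_1,\dots,p_t$ is the $t\ell$-digit word $\sum_j2^{-(j-1)\ell}p_j$. The \emph{norm} of an affine function $c_0+\sum_ic_i\sigma_i$ is $|c_0|+\sum_i|c_i|$.

\begin{lemma}\label{lem:digits}
The following operations use $O(1)$ width and $O(1)$ layers per digit.

(a) \emph{Reading.} Let $u\in[-\mu,\mu]$ be at distance at least $\nu>0$ from every multiple of $\mu2^{1-\ell}$. A network, independent of $u$, produces in order the signals $\nu\sigma_1,\dots,\nu\sigma_\ell$, where the digits satisfy
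\[
\Big|u-\mu\sum_{i=1}^\ell\sigma_i2^{-i}\Big|\le\mu2^{-\ell}.
\]
If $u=\mu p$ for an $\ell$-digit word $p$, this applies with $\nu=\mu2^{-\ell}$ and gives the digits of $p$.

(b) \emph{Writing.} Let $f$ be affine with norm at most $1$. A network that receives $\nu\sigma_1,\dots,\nu\sigma_M$ in order produces $\nu f(\sigma)$. Its output lies in $[-\nu,\nu]$ even if the received signals are arbitrary.
\end{lemma}

\begin{proof}
(a) This is a folding analog-to-digital converter. Define $e_0=u$ and $\sigma_0=1$, and for $0\le k<\ell$ let
\[
\sigma_{k+1}=\operatorname{sign}e_k,\qquad e_{k+1}=e_k-\sigma_{k+1}\mu2^{-k-1}.
\]
Then $|e_k|\le\mu2^{-k}$. For $k<\ell$, the number $u-e_k$ is a multiple of $\mu2^{1-\ell}$, so $|e_k|\ge\nu$. The network holds $r_k=\sigma_ke_k$ and $B_k=\nu\sigma_k$. It updates them by
\begin{align*}
r_{k+1}&=(r_k\vee-r_k)-\mu2^{-k-1},\\
B_{k+1}&=(B_k\wedge r_k)\vee(-B_k\wedge-r_k).
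\end{align*}
The first rule follows from the definitions. Since $|r_k|\ge|B_k|=\nu$, the second gives $\nu\sigma_k\operatorname{sign}r_k=\nu\sigma_{k+1}$. The last claim holds because every tail of a word has the sign of its first digit.

(b) Start from $y=\nu c_0$. When the $i$-th signal $B$ arrives, negate it if $c_i<0$, and replace $y$ by
\[
(y-\nu|c_i|)\vee\big((y+\nu|c_i|)\wedge B\big).
\]
For any $B$, this moves $y$ by at most $\nu|c_i|$. So both $y\pm\nu|c_i|$ lie in $[-\nu,\nu]$. If the received signal is $\nu\sigma_i$, the new value is therefore $y+\nu c_i\sigma_i$.
\end{proof}

Either process can be paused by copying its $O(1)$ signals from layer to layer.

\begin{lemma}\label{lem:pack}
Let $f_1,\dots,f_t$ be affine functions of $M$ digits, each of norm at most $1/2$. Suppose that $\eta=(M+1)2^{-\ell}\le1/4$. There are affine functions $p_1,\dots,p_t$ whose values are $\ell$-digit words and satisfy $|p_j-f_j|\le\eta$. Their concatenation is an affine function of norm at most $1$.
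\end{lemma}

\begin{proof}
Round the constant of $f_j$ to a nearest odd multiple of $2^{-\ell}$, and every other coefficient to a nearest even multiple. The total change is at most $\eta$. The result $p_j$ has norm at most $3/4$, and its values are odd multiples of $2^{-\ell}$. So they are words. Since $\ell\ge2$, the concatenation has norm at most $\frac34\sum_{j\ge0}4^{-j}=1$.
\end{proof}

The next lemma is a real-valued version of parallel expander decoding \cite{sipser}.

\begin{lemma}\label{lem:code}
There is a constant $\alpha\in(0,1)$ with the following property. For every sufficiently large power of two $m$, there is a matrix $E\in[-1,1]^{m\times m/2}$ and, for every $s\ge1$, a signed max-sum network $N:[-1,1]^m\to[-1,1]^{m/2}$ of width $O(m)$ and depth $O(s\log m)$, such that
\[
\|N(z)-m^{-7}y\|_\infty\le(1+7\log m)2^{-s}
\]
whenever $|z_k-(Ey)_k|\le2^{-s}$ for all but at most $\alpha m$ indices $k$.
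\end{lemma}

\begin{proof}
\emph{The graph.} Join each of $m$ coordinates to $32$ distinct checks, chosen at random among $m/4$. Expose the $32j$ edges of a set of $j$ coordinates one at a time. For $m\ge256$, each edge hits an already used check with conditional probability at most $256j/m$. If the set has fewer than $30j$ neighbors, at least $2j$ edges do so. The probability that this happens for some set of size $j$ is at most
\[
\Big(\frac{em}{j}\Big)^j2^{32j}\Big(\frac{256j}{m}\Big)^{2j}=\Big(\frac{2^{48}ej}{m}\Big)^j.
\]
For small $\alpha$, the sum over $1\le j\le2\alpha m$ is below $1$. So we can fix a graph in which every set $T$ of at most $2\alpha m$ coordinates has at least $30|T|$ neighbors.

Split each check into as few checks of degree at most $128$ as possible. This adds at most $32m/128$ checks and preserves the expansion. There are now at most $m/2$ checks.

\emph{The code.} The vectors whose coordinates sum to zero on every check form a space of dimension at least $m/2$. Let $H$ be an $m\times m/2$ matrix with independent columns in this space. Let $H_0$ be a submatrix of $m/2$ rows with the largest absolute determinant, and put $E=HH_0^{-1}$. By Cramer's rule, the entries of $E$ lie in $[-1,1]$. The chosen rows of $E$ form the identity matrix.

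\emph{The decoder.} Put $z^{(0)}=z$. In round $h+1$, each check containing $k$ proposes the value $-\frac1{128}\sum z^{(h)}_{k'}$, where $k'$ runs over its other coordinates. Pad the sum with zeros and compute it by Lemma~\ref{lem:mean}, with error at most $7\cdot2^{-s}$. Let $z^{(h+1)}_k$ be the $16$th smallest of the $32$ proposals. A sorting network of constant size finds it. A round has width $O(m)$ and depth $O(s)$, and its results lie in $[-1,1]$.

Call $k$ \emph{bad} after $h$ rounds if
\[
\big|z^{(h)}_k-128^{-h}(Ey)_k\big|>(1+7h)2^{-s}.
\]
Let $B$ be the bad set before a round, with $|B|\le\alpha m$, and let $B'$ be the bad set after it. If a check of $k$ has no other coordinate in $B$, its proposal is within the new tolerance. If $17$ proposals are within the tolerance, then so is the $16$th smallest. Hence every $k\in B'$ has at least $16$ checks that meet $B\setminus\{k\}$.

We claim that $|B'|\le|B|/2$. This is clear if $B$ is empty. Otherwise, suppose it fails. Choose $B''\subseteq B'$ of size $\lfloor|B|/2\rfloor+1$, and put $T=B\cup B''$. Then $|T|\le2\alpha m$ and $|T|<3|B''|$. The set $T$ has $32|T|$ edges and at least $30|T|$ neighbors. So at most $4|T|<12|B''|$ of its edges end at checks with two or more neighbors in $T$. But $B''$ supplies at least $16|B''|$ such edges, a contradiction.

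After $\log m$ rounds no bad coordinate remains, and $128^{-\log m}=m^{-7}$. Output the coordinates of the identity rows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By padding with zeros, assume that $n$ is a sufficiently large power of two. By decreasing $t$ by at most a constant factor, assume that $t$ is a power of two with $t^2\le\alpha n$. Put $m=2n/t$, so that $t\le\alpha m$, and take $E$ from Lemma~\ref{lem:code}. Let $s\ge\log n$ be an integer to be chosen below, and put
\[
\Delta=2^{-s},\qquad\nu=\frac{\Delta}{2m},\qquad M=t(s+2).
\]
Choose $\ell=O(s)$ with $(M+1)2^{-\ell}\le\Delta/2$, and put $\nu'=\nu2^{-t\ell}$.

Divide the inputs into $n/t$ groups $x^g$ of length $t$. Divide the rows of $A$ into $t$ bands of $n/t$ rows. Let $A^{jg}$ be the submatrix for band $j$ and group $g$, and define
\[
y^{jg}=\frac{A^{jg}x^g}{8n}\in\R^{m/2},\qquad z^{jg}=Ey^{jg}\in\R^m.
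\]
Each coordinate $z^{jg}_k$ is a linear form in $x^g$ whose coefficients have $\ell_1$ norm at most $1/8$. For every $g$ and $0\le k<m$, worker $(g,k)$ is responsible for the $t$ numbers $z^{1g}_k,\dots,z^{tg}_k$.

\emph{Step 1: Few workers fail.} For each input $x_i$ in its group, worker $(g,k)$ uses the shifted value $x_i+k\Delta/m\in[-2,2]$. Say that the worker \emph{fails} if one of these values is at distance less than $\nu$ from a multiple of $\Delta$. Distinct shifts differ by at least $2\nu$ modulo $\Delta$. So each input makes at most one worker fail. For every $x$, at most $t\le\alpha m$ workers fail in each group.

\emph{Step 2: Loading.} Consider a worker that does not fail. It reads its $t$ shifted inputs one after another by Lemma~\ref{lem:digits}(a), with $\mu=2$ and $s+2$ digits each. This yields $M$ digits at amplitude $\nu$. Each $x_i$ is within $\Delta/2$ of an affine function of these digits of norm at most $3$. So $z^{jg}_k$ is within $\Delta/16$ of an affine function of norm at most $3/8$.

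Lemma~\ref{lem:pack} gives $\ell$-digit words $p_1,\dots,p_t$ with
\begin{equation}\label{eq:word}
|p_j-z^{jg}_k|\le\Delta.
\end{equation}
Their concatenation $p$ is a single affine function of the digits, of norm at most $1$. Its coefficients do not depend on $x$. By Lemma~\ref{lem:digits}(b), the worker writes $\nu p$ as the digits arrive. All workers run in parallel, each with constant width, for $O(ts)$ layers.

\emph{Step 3: Unloading.} This step has $t$ phases. Each worker reads its accumulator by Lemma~\ref{lem:digits}(a), with $\mu=\nu$ and $t\ell$ digits of amplitude $\nu'$. In phase $j$, it reads the next $\ell$ digits, writes $\nu'p_j$ from them, and pauses. A worker that fails also produces some number in $[-\nu',\nu']$.

Within phase $j$, feed the $m$ numbers of each group $g$ to the decoder of Lemma~\ref{lem:code}, scaled by $\nu'$. Its hypothesis holds by Step~1 and \eqref{eq:word}. It returns $\nu'm^{-7}y^{jg}$ with error at most $\nu'(1+7\log m)\Delta$. Average these vectors over the $n/t$ groups by Lemma~\ref{lem:mean}, also scaled by $\nu'$. The result approximates band $j$ of $Ax/K$, where
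\[
K=\frac{8n^2m^7}{t\nu'},
\]
with error at most $\nu'(1+7\log m+\log n)\Delta$. Carry these $n/t$ numbers to the output layer.

\emph{Step 4: Error and size.} After multiplication by $K$, the factor $\nu'$ cancels and the error is $n^{O(1)}2^{-s}$. This is at most $\eps$ for a suitable $s=O(\beta)$. The gain is a power of two, and $\log K=O(t\ell)=O(t\beta)$.

There are $mn/t=2n^2/t^2$ workers. The decoders and averaging trees of one phase have total width $O(n^2/t^2)$. The carried inputs and outputs add $O(n)$ to the width, and $n\le n^2/t^2$. Each phase has depth $O(\ell+s\log n)$. The total depth is thus $O(t\beta\log n)$, and the size bound follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:deep}]
ReLU is positively homogeneous. So $f=Gf_1$, where all weight matrices of $f_1$ have norm at most $1$. Every layer of $f_1$ is $1$-Lipschitz. Its input therefore stays in the cube of radius $1$ around its value at $x=0$.

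For each layer, clip the input to that cube, center it, and approximate the linear part to within $\eps/(GD)$ by Theorem~\ref{thm:unit}, or by Theorem~\ref{thm:main} with $t=\sqrt n$. Biases and ReLU are max-sum operations. Move all gains to the output by Lemma~\ref{lem:scale}. The errors of the $D$ layers add, and the final error is at most $\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

It suffices to prove the lower bounds for $\eps=n^{-4}$. Part (i) combines a topological bound on the width with the layer-by-layer counting argument of Bartlett, Maiorov and Meir \cite{bmm}. We use two standard results.
\begin{itemize}
\item \emph{Borsuk--Ulam theorem.} A continuous map from the boundary of $[-1,1]^n$ to $\R^{n-1}$ takes the same value at some pair $x,-x$.
\item \emph{Warren's bound} \cite{warren}, in the form given in \cite{goldberg}. If $M\ge S$, then $M$ polynomials of degree at most $d$ in $S$ real variables realize at most $(8edM/S)^S$ sign vectors in $\{-1,0,1\}^M$.
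\end{itemize}
Call a set of matrices a \emph{small box} if it confines each entry to an interval of length $10\eps$. For $n\ge5$, a small box has probability at most
\begin{equation}\label{eq:box}
(5\eps n)^{n^2}\le n^{-2n^2}.
\end{equation}

\begin{proof}[Proof of part (i)]
\emph{Every layer is wide.} Fix a column of $A$, and condition on the others. Choose a unit vector $v$ orthogonal to them. Some coordinate of $v$ has magnitude at least $n^{-1/2}$. By exposing the corresponding entry last, we see that the inner product of $v$ with the fixed column has magnitude below $n^{-3}$ with probability at most $n^{-3/2}$. So, with probability at least $1-n^{-1/2}$, every column is at distance at least $n^{-3}$ from the span of the others. In that case,
\begin{equation}\label{eq:inj}
\|Ax\|_\infty\ge n^{-7/2}>\eps\quad\text{whenever }\|x\|_\infty=1.
\end{equation}

Assume \eqref{eq:inj}, and suppose that an approximating network has a layer with fewer than $n$ nodes. By the Borsuk--Ulam theorem, this layer takes the same value at two boundary points $x$ and $-x$. The outputs then agree, so $\|2Ax\|_\infty\le2\eps$. This contradicts \eqref{eq:inj}. Hence a network of size $S$ has depth $L\le S/n$.

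\emph{There are few shallow networks.} Let $n\le S\le n^{3/2}$, and absorb any gain into the last layer. There are $n^{O(S)}$ ways to arrange $S$ coefficients into terms, nodes and layers. Fix one arrangement, and regard the coefficients as a point of $\R^S$. We partition $\R^S$ according to the behavior of the network at the standard basis vectors $e_1,\dots,e_n$.

Suppose that, on each class, all values of layer $l-1$ at these inputs are polynomials of degree at most $l-1$ in the coefficients. The terms of layer $l$ are then polynomials of degree at most $l$. Refine each class by the signs of the differences between two terms of the same node at the same input. There are at most $nS^2$ such differences. By Warren's bound, each class splits into $n^{O(S)}$ classes. On each new class the maximizing terms are fixed, so the values of layer $l$ are polynomials of degree at most $l$.

After the last layer, refine once more by comparing the $n^2$ output values with all multiples of $\eps$ in $[-1,1]$. This costs another factor $n^{O(S)}$. The output at $e_i$ is within $\eps$ of column $i$ of any matrix that the network approximates. So the matrices in $[-1/n,1/n]^{n\times n}$ approximated by one final class lie in a small box.

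The total number of classes is $n^{O(S(L+1))}=n^{O(S^2/n)}$. For small $c$, their number over all $S\le cn^{3/2}$ is at most $n^{n^2}$. Part (i) follows from \eqref{eq:box}.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Lower bound.} Consider a signed max-sum network of size $S$, with $n\le S\le n^2$, that $\eps$-approximates $x\mapsto Ax$ with gain $K'\le K$. Subtract from every node its value at $x=0$. Each term is now a constant, or a signed signal plus a constant, and all these constants are nonpositive. By Lemma~\ref{lem:scale}, all nodes lie in $[-1,1]$ on the cube. Raising any constant below $-2$ to $-2$ therefore changes nothing. With gain $K'$, the new network approximates $Ax$ to within $2\eps$.

Round the constants to multiples of $\eps/(KS)$. Since the depth is at most $S$, the outputs move by at most $\eps/K$. Round $K'$ to a multiple of $\eps$. The rounded network approximates $Ax$ to within $5\eps$, so it confines $A$ to a small box. The number of rounded networks is at most $(nK)^{C_0S}$ for an absolute constant $C_0$.

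For each $S$, apply this count with the value $K_S$ defined by $C_0S\log(nK_S)=n^2\log n$, provided that $K_S\ge1$. By \eqref{eq:box} and a union bound over $S$, with probability $1-o(1)$ no approximating network of size $S\le n^2$ has gain at most $K_S$. Hence, for all $K\ge1$,
\[
S(A,\eps,K)\ge n^2\wedge\frac{n^2\log n}{C_0\log(nK)}.
\]
Together with part (i), this gives the lower bound.

\emph{Upper bound.} Here $\beta=(a+1)\log n$ and $\|A\|\le1$. Let $C_1$ be such that the gain in Theorem~\ref{thm:main} is at most $n^{C_1t}$. If $K\ge n^{C_1}$, apply that theorem with
\[
t=\sqrt n\wedge\frac{\log K}{C_1\log n}.
\]
The size is $O(n^2\log^2n/t)=O(F(n,K)\log^2n)$. If $K<n^{C_1}$, then $F(n,K)=\Theta(n^2)$, and Theorem~\ref{thm:unit} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:most}}

\begin{proof}
Assume by padding that $n$ is a power of two. Let $s=\lceil\log(2/\eps)\rceil$ and $\nu=\delta2^{-s}/n$. Discard the inputs having a coordinate at distance less than $\nu$ from a multiple of $2^{1-s}$. They form a fraction at most $\delta$ of the cube. On the other inputs, Lemma~\ref{lem:digits} converts each $x_i$ into $\nu q_i$, where $q_i$ is an $s$-digit word and $|q_i-x_i|\le2^{-s}$.

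Merge these words along a binary tree. A merge reads two words, one after the other, and writes their concatenation at a smaller amplitude. This amplitude is the same throughout a level. Level $h$ consists of $n2^{-h}$ networks of constant width and depth $O(2^hs)$. So the tree has size $O(ns\log n)$. It ends with one word holding all $ns$ digits.

Each $(Aq)_j/2$ is an affine function of these digits of norm at most $1/2$. Choose $\ell=O(\beta)$ with $(ns+1)2^{-\ell}\le\eps/4$, and let $p_1,\dots,p_n$ be the words given by Lemma~\ref{lem:pack}. Read the merged word and write the concatenation of $p_1,\dots,p_n$. This takes constant width and depth $O(ns)$.

Finally, split the result along a binary tree. A split reads one word and writes its two halves as separate words. As before, this tree has size $O(n\ell\log n)$. Its leaves hold $\lambda p_1,\dots,\lambda p_n$ for a common amplitude $\lambda$. With gain $K=2/\lambda$, the error is
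\[
|2p_j-(Ax)_j|\le\eps/2+2^{-s}\le\eps.
\]
The total size is $O(n\beta\log n)$, which is within the stated bound.
\end{proof}

\end{document}
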